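\documentclass[oneside]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\mb}{maxbias}
\DeclareMathOperator{\sens}{sens}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{bem}[thm]{Remark}
\newtheorem{bsp}[thm]{Example}

\title{\textbf{The Price of Overlap: Accuracy and Robustness of Localized Support Vector Machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

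\begin{abstract}\noindent
Localized support vector machines (SVMs) learn one predictor on each of $B$ regions and average these predictors where regions overlap. For disjoint regions, the composed predictor is as accurate and as robust as the local SVMs. We show that overlap puts the two properties in conflict. Even if every input lies in only two regions, any learning method that matches the local SVMs on all regions up to an error $\alpha$ can be forced to amplify regionwise contamination by a factor $\exp(c/\sqrt\alpha)$. In terms of the number of regions, the factor is at least $\exp(c\sqrt{\log B\,\log(1/\alpha)})$ in a wide range of $\alpha$. For regionalizations with this overlap and known overlap probabilities, we construct data-dependent weights which attain the latter bound up to a factor $O(\sqrt{\log\log B})$ in the exponent. For arbitrary overlap, a factor nearly linear in $B$ suffices.
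\end{abstract}

\section{Introduction}

This paper determines how much robustness has to be given up when kernel methods are localized on overlapping regions. For support vector machines (SVMs) in general we refer to Steinwart and Christmann (2008).

Dumpert (2017) studied predictors composed of local SVMs on possibly overlapping regions. He proved universal consistency and a bound for the maxbias, and concluded that localization costs nothing in these two respects. The two results concern different regimes, however. Consistency needs a vanishing regularization parameter $\lambda$, whereas the maxbias bound grows like $1/\lambda$. For fixed $\lambda$, the local SVMs disagree on the intersections of their regions, and their average can be much worse on a region than the SVM that was learnt for it. We therefore ask whether one predictor can be \emph{as accurate as the local SVMs on every region, and as robust as they are}.

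The answer is negative, for all learning methods. If every input lies in at most two of $B$ regions and the tolerated loss of accuracy is, say, $(\log B)^{-3}$, then the best possible ratio of bias to contamination is, in the worst case,
$$\exp\bigl((\log B)^{1/2+o(1)}\bigr).$$
For disjoint regions it is at most $(\log B)^3$. The lower bound comes from contamination in distant regions, whose effect is multiplied at every overlap on the way. The upper bound is attained by ordinary local SVMs with suitably learnt weights. In both bounds the method may know the probabilities of the overlaps.

Section~\ref{prereq} fixes the setting and discusses earlier work. Section~\ref{results} states the lower and the upper bounds, and Section~\ref{summary} lists what remains open. All proofs are collected in the appendix.

\section{Prerequisites}\label{prereq}

\subsection{Learning methods and local support vector machines}

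Let $\X$ be a separable metric space and let $\Y\subset\R$ be closed. A \emph{regionalization} is a cover of $\X$ by Borel sets $\X_1,\ldots,\X_B$. It has \emph{overlap two} if no point lies in more than two regions. Let $\M$ be the set of distributions $P$ on $\X\times\Y$ that give positive probability to every $\X_b\times\Y$. We write $P_b$ for $P$ conditioned on $\X_b\times\Y$, and $P^X$, $P_b^X$ for the marginal distributions on $\X$. No moment conditions are imposed. The letters $c$ and $C$ denote positive absolute constants, unless $c$ is used as an index.

The loss function $L:\Y\times\R\to[0,\infty[$ is measurable, and it is convex and Lipschitz continuous with constant $1$ in its second argument. Risks refer to the shifted loss:
$$\Risk_{P_b}(f):=\int \bigl(L(y,f(x))-L(y,0)\bigr)\,dP_b(x,y).$$
Region $\X_b$ carries a measurable kernel $k_b$ with $k_b(x,x)\le1$ and a separable reproducing kernel Hilbert space $H_b$. Thus $\|f\|_\infty\le\|f\|_{H_b}$. For $\lambda\in\ ]0,1]$, the \emph{local SVM} $f_{b,P}$ is the minimizer of $\Risk_{P_b}(f)+\lambda\|f\|_{H_b}^2$ over $H_b$. It exists and is unique, see Christmann, Van Messem, and Steinwart (2009).

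A \emph{learning method} is any map $T$ from $\M$ to the bounded measurable functions on $\X$. It is applied to a data set through the empirical distribution. A \emph{composed predictor} is a method of the form
$$T(P)(x)=\sum_{b=1}^B w_{b,P}(x)\,f_{b,P}(x)$$
with measurable weights $w_{b,P}:\X\to[0,1]$ such that
\begin{itemize}
\item[\textbf{(W1)}] $\sum_b w_{b,P}=1$ on $\X$,
\item[\textbf{(W2)}] $w_{b,P}=0$ outside $\X_b$.
\end{itemize}
The weights are called \emph{fixed} if they do not depend on $P$.

We use the regionwise contamination model of Dumpert (2017), with a common level $\varepsilon$. The neighbourhood $N_\varepsilon(P)$ consists of all $Q\in\M$ such that, for every $b$, $Q_b=(1-\varepsilon)P_b+\varepsilon \tilde Q_b$ for some distribution $\tilde Q_b$. Define the maxbias and the \emph{sensitivity} of $T$ by
$$\mb_T(\varepsilon):=\sup_{P\in\M}\ \sup_{Q\in N_\varepsilon(P)}\|T(Q)-T(P)\|_\infty,
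\qquad \sens(T):=\sup_{0<\varepsilon<1/2}\frac{\mb_T(\varepsilon)}{\varepsilon}.$$
Put $d(P,Q):=\max_b\sup_S|P_b(S)-Q_b(S)|$. Since $d(P,Q)\le\varepsilon$ on $N_\varepsilon(P)$, every Lipschitz constant of $T$ with respect to $d$ bounds $\sens(T)$. The next proposition is standard, see Bousquet and Elisseeff (2002) and Christmann et al.\ (2009).

\begin{prp}\label{basic}
For all $P,Q\in\M$ and all $b$, we have $\|f_{b,P}\|_\infty\le1/(2\lambda)$ and $\|f_{b,P}-f_{b,Q}\|_\infty\le d(P,Q)/\lambda$. Hence composed predictors with fixed weights have sensitivity at most $1/\lambda$.
\end{prp}

Accuracy is measured by the \emph{disadvantage} against the local SVMs,
$$\dis(T,P):=\max_{b}\ \bigl(\Risk_{P_b}(T(P))-\Risk_{P_b}(f_{b,P})\bigr).$$
It vanishes for composed predictors on disjoint regions. On overlapping regions, fixed weights do not control it.

\begin{bsp}
Let $\X_1=\{1,2\}$ and $\X_2=\{2,3\}$. Take the hinge loss, constant kernels $k_b\equiv1$ and $\lambda\le1/6$. Give the points $1,2,3$ the probabilities $2/5,1/5,2/5$ and the labels $1,y,-1$, where $y=\pm1$. For both values of $y$, the local SVMs are $1$ and $-1$. Fixed weights therefore predict the same $t\in[-1,1]$ at the point $2$ in both cases. The disadvantage is $(1-yt)/3$, which is at least $1/3$ for one value of $y$.
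\end{bsp}

\subsection{Localized approaches and overlapping regions}

Consistency and learning rates of localized SVMs were investigated by Hable (2013), Meister and Steinwart (2016), Dumpert (2017) and K\"ohler (2023). Their maxbias, influence function and stability were bounded by Dumpert (2017, 2019) and by K\"ohler and Christmann (2022). These robustness results do not compare the composed predictor with the local SVMs region by region.

A small disadvantage is the goal of \emph{multi-group learning}, see Blum and Lykouris (2020), Rothblum and Yona (2021) and Tosh and Hsu (2022). In terms of sample size, overlap is cheap there: it costs only a factor $\log B$. Tosh and Hsu also show that the size of each region and the risks on it do not determine a good priority order of the regions. Zhang, Hsu, and Balakrishnan (2026) use differential privacy for multi-group learning. Guarantees of that kind, like the stability bounds of Dagan and Feldman (2020) for a single region, are in terms of the total number of changed observations, not their fraction per region.

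The work closest to our question is that of Hu, Peale, and Shen (2024). They construct accurate methods whose \emph{mean} prediction on each region moves only in proportion to the contamination in that region. We show that no comparable guarantee is possible for the individual predictions, once accuracy is required on every region. We know of no earlier bound, upper or lower, that identifies the role of $B$ in this problem.

\section{Results}\label{results}

\subsection{A lower bound for all learning methods}

The first theorem only assumes that the method competes with constant predictors on each region.

\begin{thm}\label{lower}
Let $\Y=\{-1,1\}$ and let $L$ be the hinge loss or the absolute loss. Let $q\ge4$ and $h\ge3$ be integers, and put $\alpha:=1/(400qh^2)$. There are a finite set $\X$ and a regionalization consisting of two partitions of $\X$, with at most $q^{9h^2}$ regions in total, such that the following holds.

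Let $T$ be \textbf{any} learning method with
\begin{equation}\label{const}
\Risk_{P_b}(T(P))\le\min\{\Risk_{P_b}(1),\Risk_{P_b}(-1)\}+\alpha
\end{equation}
for all $b$ and all $P$ with uniform marginal distribution. Then
$$\mb_T(q^{-3h})\ge\alpha\qquad\text{or}\qquad\mb_T(6q^{-h})\ge\tfrac12 .$$
In either case $\sens(T)\ge q^h/12$.
\end{thm}

For $q=4$, the sensitivity is at least $\exp(c/\sqrt\alpha)$, with $\log B=O(1/\alpha)$. On either of the two partitions alone, local SVMs with $k_b\equiv1$ and $\lambda=\alpha$ satisfy \eqref{const} with sensitivity at most $1/\alpha$.

\begin{bem}\label{remlower}
\begin{enumerate}[label={(\alph*)}]
\item Let $k_b=(1+k)/2$, where $k$ is any kernel bounded by $1$, for example a Gaussian kernel. Then $\|1\|_{H_b}^2\le2$, so $\Risk_{P_b}(f_{b,P})\le\Risk_{P_b}(\pm1)+2\lambda$. Hence \eqref{const} holds whenever $\dis(T,P)+2\lambda\le\alpha$.
\item The proof uses only empirical distributions, and it contaminates by adding observations.
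\item The regions can be Euclidean balls of equal radius in dimension $O(\log B)$. In the construction, every point is determined by its two regions $b$ and $c$. Represent it by the sum of the $b$-th and $c$-th unit vectors. Its distance is $1$ to these two unit vectors and $\sqrt3$ to all others. The Johnson--Lindenstrauss lemma preserves this gap.
\item The bound extends to multicalibration (H\'ebert-Johnson, Kim, Reingold, and Rothblum, 2018). Suppose a method returns $p:\X\to[-1,1]$ with $|\int(y-p)\varphi(p)\,dP_b|\le\alpha/3$ for all $b$ and all $|\varphi|\le1$. Let $t$ be $3p/\alpha$ clipped to $[-1,1]$. Then $\int yt\,dP_b\ge\int|p|\,dP_b-2\alpha/3\ge|\int y\,dP_b|-\alpha$, which is \eqref{const}. So the method has sensitivity at least $\alpha q^h/36$.
\end{enumerate}
\end{bem}

In the proof, the regions are the vertices of a graph without short cycles, and the inputs are its edges. Every region has a hidden type. An accurate method must let the types decide which region prevails on an edge. But a shift of one type can be masked by $q$ times smaller shifts at its neighbours, without changing any label. After $h$ such steps, an exponentially small contamination exchanges the types of two adjacent regions. Making the two ends of an edge indistinguishable in a graph of large girth is an idea from distributed computing, see Kuhn, Moscibroda, and Wattenhofer (2016). Adversarial perturbations of inference on trees are studied by Hopkins and Li (2024).

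\subsection{Composed predictors with learnt weights}

For overlap two, the lower bound is essentially attained. The weights are built with the help of a reference distribution $\nu$ on $\X$ with $\nu(\X_b)>0$ for all $b$. Its error is measured by
$$\kappa(P,\nu):=\max_b\sum_{c\ne b}\Bigl|P_b^X(\X_c)-\frac{\nu(\X_b\cap\X_c)}{\nu(\X_b)}\Bigr|.$$

\begin{thm}\label{upper}
Let $B\ge16$ and $\alpha,\lambda\in\ ]0,1]$. Put
$$\ell:=\log\frac{\log B}{\alpha\lambda},\qquad \Gamma:=\exp\Bigl(C\sqrt{\ell\,\log B\,\log\log B}+C\ell\Bigr).$$
For every regionalization with overlap two and at most $B$ regions, and for every $\nu$, there is a composed predictor $T$ such that, for \textbf{all} $P,Q\in\M$,
$$\|T(P)-T(Q)\|_\infty\le\Gamma\,d(P,Q)\qquad\text{and}\qquad\dis(T,P)\le\alpha+\Gamma\,\kappa(P,\nu).$$
\end{thm}

\begin{bem}
The robustness bound holds for every $\nu$, and it covers contamination of inputs as well as outputs. The term $\kappa(P,\nu)$ vanishes if $P^X=\nu$. In the framework of Dumpert (2017), the regions are computed from a separate subsample and are then held fixed. One can treat $\nu$ in the same way and take the empirical distribution of a further unlabelled sample from $P^X$. Then $\kappa(P,\nu)\to0$ almost surely as this sample grows, for every $P$.
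\end{bem}

Given a regionalization, a loss, kernels and $\nu$, put $\lambda=\alpha$ and consider the infimum of $\sens(T)$ over all methods with $\dis(T,P)\le\alpha$ whenever $P^X=\nu$. The \emph{price of overlap} $\Gamma^*(B,\alpha)$ is the supremum of this number over all settings with overlap two and at most $B$ regions. For disjoint regions, the corresponding quantity is at most $1/\alpha$.

\begin{cor}\label{price}
If $B\ge16$ and $B^{-1/50}\le\alpha\le(100\log B)^{-2}$, then
$$c\sqrt{\log B\,\log(1/\alpha)}\ \le\ \log\Gamma^*(B,\alpha)\ \le\ C\sqrt{\log B\,\log(1/\alpha)\,\log\log B}.$$
\end{cor}

For arbitrary overlap, and without a reference distribution, a nearly linear bound is available.

\begin{thm}\label{general}
Let $\alpha,\lambda\in\ ]0,1]$. For every regionalization with $B\ge2$ regions there is a composed predictor $T$ with $\dis(T,P)\le\alpha$ for \textbf{all} $P\in\M$ and
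$$\sens(T)\le\frac{C\,B\log^2B}{\alpha^3\lambda^4}.$$
\end{thm}

The proof of Theorem~\ref{upper} cuts the overlaps into pieces on which a random walk mixes quickly. On each piece, good weights arise as fixed points of a continuous map. Such a fixed point turns out to be determined by its values on a few random regions, and these values can be chosen in a stable way.

Several tools are borrowed. The cancellation identity behind the weights is that of sleeping experts (Freund, Schapire, Singer, and Warmuth, 1997), and Mansour, Mohri, and Rostamizadeh (2008) combine such an identity with Brouwer's theorem. Passing to a densest subgraph follows Erd\H os and Simonovits (1970). The link between small-set expansion and few large eigenvalues is due to Arora, Barak, and Steurer (2015). The idea of determining modes comes from Foias and Prodi (1967). The random selection is the exponential mechanism of McSherry and Talwar (2007).

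\section{Summary}\label{summary}

On overlapping regions, no learning method can retain both the accuracy and the robustness of the local SVMs. For overlap two and known overlap probabilities, we have determined the unavoidable loss of robustness up to a factor $O(\sqrt{\log\log B})$ in the exponent. At polylogarithmic accuracy it exceeds every power of $\log B$, and it stays below every power of $B$.

The lower bound applies a fortiori to larger overlap and to unknown overlap probabilities. In these cases our only upper bound is Theorem~\ref{general}, and we do not know whether a power of $B$ is necessary. Our weights are existence results, and we make no claim about computing them efficiently.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{basic}]
By strong convexity, the regularized risk of any $g\in H_b$ exceeds its minimum by at least $\lambda\|g-f_{b,P}\|_{H_b}^2$. For $g=0$ this gives $2\lambda\|f_{b,P}\|^2_{H_b}\le-\Risk_{P_b}(f_{b,P})\le\|f_{b,P}\|_{H_b}$. Adding the inequalities for $(P,f_{b,Q})$ and $(Q,f_{b,P})$ gives
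$$2\lambda\|f_{b,P}-f_{b,Q}\|_{H_b}^2\le\int\bigl(L(y,f_{b,Q})-L(y,f_{b,P})\bigr)\,d(P_b-Q_b)\le2\,d(P,Q)\,\|f_{b,P}-f_{b,Q}\|_{H_b}.$$
The last assertion follows from (W1) and (W2).
\end{proof}

\subsection{The lower bound}

Let $a:=1/(8q)$. For \emph{types} $\sigma,\tau\in[-h,h]$ define
$$g(\sigma,\tau):=\frac ah\,(\tau^2-\sigma^2)\,(1-|\tau-\sigma|)_+=-g(\tau,\sigma).$$
The function $u(1-|u|)_+$ is bounded by $1/4$ and has Lipschitz constant $1$. Hence $|g|\le a/2$, and $g$ has Lipschitz constant at most $3a$ in each argument. Substituting $u=\tau-\sigma$, we get
\begin{equation}\label{mean}
\frac1{2h}\int_{-h}^hg(\sigma,\tau)\,d\tau=\frac{a}{2h^2}\int_{-1}^1(2\sigma u+u^2)(1-|u|)\,du=\frac1{96qh^2}=:m\qquad\text{if }|\sigma|\le h-1.
\end{equation}
Note that $\alpha=0.24\,m$. Also, $g(0,\cdot)$ is nonnegative and vanishes outside $[-1,1]$.

\begin{lem}\label{couple}
Let $\sigma,\sigma'\in[-j,j]$ with $j\le h-1$. There are random variables $\tau,\tau'$, both uniform on $[-h,h]$, and a random sign $y$ such that
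\begin{enumerate}[label={(\alph*)}]
\item $\E[y\,|\,\tau]=g(\sigma,\tau)$ and $\E[y\,|\,\tau']=g(\sigma',\tau')$,
\item $|\tau-\tau'|\le|\sigma-\sigma'|/q$,
\item $\tau=\tau'$ unless both lie in $[-j-1,j+1]$.
\end{enumerate}
The same holds with $-g$ in place of $g$.
\end{lem}

\begin{proof}
For $y=\pm1$ put $F_y(t):=\int_{-h}^t(1+yg(\sigma,u))\,du$, and define $\tilde F_y$ in the same way with $\sigma'$. The functions $g(\sigma,\cdot)$ and $g(\sigma',\cdot)$ have the same integral by \eqref{mean}. Each is supported in an interval of length $2$ inside $[-j-1,j+1]$. So $F_y=\tilde F_y$ outside $]-j-1,j+1[$, and
$$|F_y-\tilde F_y|\le\frac12\int|g(\sigma,u)-g(\sigma',u)|\,du\le6a|\sigma-\sigma'|.$$
Both functions increase with slope at least $3/4$. Draw $(\tau,y)$ with the required law and put $\tau':=\tilde F_y^{-1}(F_y(\tau))$. Then $(\tau',y)$ has the required law, (c) holds, and $|\tau-\tau'|\le8a|\sigma-\sigma'|$. For $-g$, replace $y$ by $-y$.
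\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{Step 1: the regions.} Let $\Delta:=q^{3h}$. By Erd\H os and Sachs (1963), there is a $\Delta$-regular graph with at most $4\Delta^{2h+2}$ vertices and no cycle shorter than $2h+2$. Its bipartite double cover is $\Delta$-regular, has no shorter cycles, and has at most $8\Delta^{2h+2}\le q^{9h^2}$ vertices. Let $\X$ be its edge set, and let $\X_b$ be the set of edges at the vertex $b$. The left and the right vertices give two partitions of $\X$.

For a labelling $y\in\{-1,1\}^\X$, let $P_y$ be uniform on $\{(e,y_e):e\in\X\}$. Let $t_e(y)$ be $T(P_y)(e)$ clipped to $[-1,1]$. Clipping does not increase either loss, and both losses equal $1-yt$ for $|t|\le1$. So \eqref{const} gives, for all $y$ and $b$,
\begin{equation}\label{acc}
\frac1\Delta\sum_{e\in\X_b}y_e\,t_e(y)\ \ge\ \Bigl|\frac1\Delta\sum_{e\in\X_b}y_e\Bigr|-\alpha .
\end{equation}
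Suppose that $y$ and $y'$ differ on at most $\varepsilon\Delta$ edges at each vertex. Let $Q$ be uniform on the union of the supports of $P_y$ and $P_{y'}$. Then $Q_b\ge(1+\varepsilon)^{-1}(P_y)_b\ge(1-\varepsilon)(P_y)_b$, and likewise for $y'$. Thus $Q\in N_\varepsilon(P_y)\cap N_\varepsilon(P_{y'})$, and
\begin{equation}\label{near}
|t_e(y)-t_e(y')|\le2\mb_T(\varepsilon)\qquad\text{for all }e.
\end{equation}
Write $\beta_0:=\mb_T(1/\Delta)$ and $\beta:=\mb_T(6q^{-h})$.

\emph{Step 2: random labels.} Give the vertices independent uniform types in $[-h,h]$. Given the types, draw independent labels. The label of an edge has mean $g(\sigma,\tau)$, where $\sigma$ is the type of its left end and $\tau$ that of its right end.

Fix an edge $e$ and prescribe the types $(\sigma,\tau)$ of its ends. Let $u_e^\pm(\sigma,\tau)$ be the expectation of $t_e$ given $y_e=\pm1$, and put $u_e:=(u_e^++u_e^-)/2$. Once $(\sigma,\tau)$ is prescribed, $y_e$ is independent of the other labels. Hence \eqref{near} gives $|u_e^+-u_e^-|\le2\beta_0$, and
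\begin{equation}\label{corr}
\E[y_et_e\,|\,\sigma,\tau]=\frac{u_e^+-u_e^-}2+g(\sigma,\tau)\,u_e\ \le\ \beta_0+g(\sigma,\tau)\,u_e(\sigma,\tau).
\end{equation}

\emph{Step 3: exchanging two types.} We claim that
\begin{equation}\label{swap}
u_e(0,\tau)-u_e(\tau,0)\le2\beta+\tfrac1{25}\qquad\text{for }|\tau|\le1 .
\end{equation}
We couple the model with end types $(0,\tau)$ and the model with end types $(\tau,0)$. In both, $y_e$ is the same independent fair sign. The \emph{depth} of a vertex is its distance to the nearer end of $e$. By the girth assumption, the edges at vertices of depth at most $h-1$ form a tree.

For $j=0,\ldots,h-2$ in turn, consider each child of each vertex of depth $j$. Generate its two types and the common label of the connecting edge, independently for different children. If the two types of the parent differ, use Lemma~\ref{couple}, with $g$ for a left parent and $-g$ for a right parent. Otherwise use identical draws. By induction, the two types of a vertex of depth $j\le h-1$ differ by at most $q^{-j}$, and they are equal unless both lie in $[-j-1,j+1]$. In particular, the lemma is applicable at each step.

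Give all remaining vertices independent uniform types, the same in both copies. Given the types, couple the two labels of every remaining edge optimally, independently for different edges. Each copy then has the correct law. Labels can differ only on edges between depths $h-1$ and $h$, each with conditional probability at most $\frac32aq^{-(h-1)}\le q^{-h}$.

A vertex of depth $h$ has only one such edge. At a vertex of depth $h-1$, the number of differences is dominated by a binomial variable with mean $q^{2h}$. By Chernoff's bound, it exceeds $6q^{2h}=6q^{-h}\Delta$ with probability at most $2^{-6q^{2h}}$. There are at most $2\Delta^{h-1}\le2^{3q^{2h}}$ such vertices. So \eqref{near} applies with $\varepsilon=6q^{-h}$, except on an event of probability less than $1/50$. Since $|t_e|\le1$, this proves \eqref{swap}.

\emph{Step 4: conclusion.} Inequality \eqref{acc} holds for every labelling. We may therefore take its expectation with the type of the vertex in question set to $0$. For a left vertex $b$ and a right vertex $c$, \eqref{mean} and \eqref{corr} give, with $\tau$ uniform,
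\begin{align*}
m-\alpha&\le\beta_0+\frac1\Delta\sum_{e\in\X_b}\E\bigl[g(0,\tau)\,u_e(0,\tau)\bigr],\\
m-\alpha&\le\beta_0-\frac1\Delta\sum_{e\in\X_c}\E\bigl[g(0,\tau)\,u_e(\tau,0)\bigr].
\end{align*}
Average the first line over $b$ and the second over $c$. Both sums become averages over all edges. Adding them and using \eqref{swap} and $g(0,\cdot)\ge0$, we obtain
$$2(m-\alpha)\le2\beta_0+m\bigl(2\beta+\tfrac1{25}\bigr).$$
If $\beta_0<\alpha$, then $\beta\ge1-0.48-0.02=1/2$. In this case $\sens(T)\ge q^h/12$. Otherwise $\sens(T)\ge\alpha q^{3h}\ge q^h/12$, because $q^{2h-1}\ge34h^2$.
\end{proof}

\subsection{The upper bound for overlap two}

We first solve a finite-dimensional problem. Put $p_b:=\nu(\X_b)$, $p_{bc}:=\nu(\X_b\cap\X_c)$ for $b\ne c$, and $p_{bb}:=0$. Overlap two gives $\sum_cp_{bc}\le p_b$. The pairs with $p_{bc}>0$ are the \emph{edges} of a weighted graph, and degrees are sums of edge weights.

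A matrix $A$ is \emph{admissible} if $|A_{bc}|\le p_{bc}/p_b$ and $p_bA_{bc}=-p_cA_{cb}$. A \emph{split} is a matrix $W$ with $W_{bc}\ge0$ and $W_{bc}+W_{cb}=1$. Later, $W_{bc}$ will be the weight of $f_{c,P}$ on $\X_b\cap\X_c$. Put
$$\|A\|:=\max_b\sum_c|A_{bc}|,\qquad\reg_b(A,W):=\sum_cA_{bc}W_{bc}.$$

\begin{prp}\label{matrix}
Let $\eta\in\ ]0,1/13]$ and let $s\ge2$ be an integer. There is a map $W$ from matrices to splits such that
\begin{enumerate}[label={(\alph*)}]
\item $\reg_b(A,W(A))\le13\eta$ for all $b$ and all admissible $A$,
\item $|W_{bc}(A)-W_{bc}(A')|\le\Gamma_0\|A-A'\|$ for all $b,c$ and all $A,A'$,
\end{enumerate}
where $\Gamma_0\ge1$ and $\log\Gamma_0\le C\bigl(s^{-1}\log B+s\log s\cdot\log(\eta^{-1}\log B)\bigr)$.
\end{prp}

Its proof needs two lemmas. We use the abbreviations
$$N:=\frac{4B^2}\eta,\quad\rho_0:=\frac\eta4N^{-1/s},\quad t:=\lceil s\log_2s\rceil,\quad C_0:=4\bigl(1+\log(2N)\bigr)^2,\quad D:=C_0^t(2N)^{1/s}.$$
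A \emph{piece} is a subgraph with vertex set $U$ and positive degrees $\deg_U(b)$. Its random walk $K$ is given by $K_{bc}:=p_{bc}/\deg_U(b)$ on the edges of the piece, and $K_{bc}:=0$ otherwise. It is reversible for the distribution $\mu$ proportional to $\deg_U$. Norms $\|\cdot\|_p$ and inner products on $U$ refer to $\mu$.

\begin{lem}\label{decomp}
The edges can be partitioned into pieces and \emph{ceded} edges as follows. Every ceded edge is ceded by one of its ends, and a vertex $b$ cedes edges of total weight at most $\eta p_b$. Every piece satisfies
$$\deg_U(b)\ge\rho_0\,p_b,\qquad\mu_b\ge\frac1{2N},\qquad\|K^tf\|_\infty\le D\|f\|_2$$
for all $b\in U$ and all $f:U\to\R$.
\end{lem}

\begin{proof}
We remove edges step by step. If a vertex $b$ has remaining degree in $]0,\eta p_b]$, it cedes all its remaining edges. This happens at most once per vertex. If there is no such vertex and edges remain, we remove a piece as follows.

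Let $E(S)$ be the weight of the remaining edges inside $S$, and let $\vol(S):=\sum_{b\in S}p_b$. The set $V_0$ of vertices of positive degree satisfies $E(V_0)\ge\eta\vol(V_0)/2$. Let $p^*:=\max_{V_0}p_b$ and $V_1:=\{b\in V_0:p_b\ge\eta p^*/(4B)\}$. Then
$$E(V_1)\ge E(V_0)-\eta p^*/4\ge\eta\vol(V_1)/4,$$
and $p_b\ge\vol(V_1)/N$ on $V_1$. Choose a nonempty $U\subset V_1$ that maximizes $E(U)/\vol(U)^{1+1/s}$. The piece consists of the remaining edges inside $U$.

Comparison with $V_1$ gives $\rho:=E(U)/\vol(U)\ge\rho_0$. Moreover $\deg_U(b)\ge\rho p_b$, since otherwise deleting $b$ would increase the ratio. Hence $\mu_b\ge p_b/(2\vol(U))\ge1/(2N)$. By maximality, every $S\subset U$ satisfies
$$\langle\mathbf 1_S,K\mathbf 1_S\rangle=\frac{E(S)}{E(U)}\le\Bigl(\frac{\vol(S)}{\vol(U)}\Bigr)^{1+1/s}\le(2\mu(S))^{1+1/s}.$$
Let $\mu(S)\le\mu(S')$. Then $\langle\mathbf 1_S,K\mathbf 1_{S'}\rangle$ is at most $\mu(S)$. By the last display for $S\cup S'$, it is also at most $16\mu(S')^{1+1/s}$. Take the geometric mean with weights $\theta:=(s+1)/(2s+1)$ and $1-\theta$. This gives
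$$\langle\mathbf 1_S,K\mathbf 1_{S'}\rangle\le4\,\mu(S)^\theta\mu(S')^\theta,$$
and by symmetry this holds for all $S,S'$.

Let $f\ge0$. Markov's inequality and $\|f\|_\infty\le2N\|f\|_{1/\theta}$ yield $\int_0^\infty\mu(f>u)^\theta du\le(1+\log(2N))\|f\|_{1/\theta}$. Writing functions as integrals of indicators of their level sets, we get $\langle f',Kf\rangle\le C_0\|f'\|_{1/\theta}\|f\|_{1/\theta}$ for $f,f'\ge0$. The exponent conjugate to $1/\theta$ is $(1+1/s)/\theta$. So
$$\|Kf\|_{(1+1/s)p}\le C_0\|f\|_p$$
holds for $p=1/\theta<2$. It extends to all $p\ge1/\theta$ by Jensen's inequality $(Kf)^{p\theta}\le K(f^{p\theta})$. Apply it $t$ times, starting with $p=2$. Since $(1+1/s)^t\ge s$, we obtain $\|K^tf\|_{2s}\le C_0^t\|f\|_2$. Finally, $\|\cdot\|_\infty\le(2N)^{1/s}\|\cdot\|_{2s}$, and $|K^tf|\le K^t|f|$ covers general $f$.
\end{proof}

\begin{lem}\label{piece}
Consider a piece from Lemma~\ref{decomp}. Let $\mathcal A$ be the set of matrices on $U$ with $|A_{bc}|\le K_{bc}$ and $\mu_bA_{bc}=-\mu_cA_{cb}$. There is a map $W$ from $\mathcal A$ to splits such that $\reg_b(A,W(A))\le7\eta$ for all $b$, and
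$$\max_{b,c}|W_{bc}(A)-W_{bc}(A')|\le5\eta\qquad\text{if }\|A-A'\|\le\varepsilon_0 .$$
Here $\varepsilon_0\le1$ depends only on $B,\eta,s$, and $\log(1/\varepsilon_0)$ obeys the bound stated for $\log\Gamma_0$.
\end{lem}

\begin{proof}
Put
$$J:=\Bigl\lceil\frac1\eta\log\frac{2N}{\eta^2}\Bigr\rceil,\quad G:=\frac{2(J+1)}\eta,\quad\gamma:=\frac1{2G(J+1)},\quad M:=D\gamma^{-t},\quad\zeta:=\frac\eta{100M^3}.$$

\emph{Step 1: a fixed point problem.} A \emph{profile} $\pi$ assigns to each $b\in U$ a distribution $\pi_b$ on the priority levels $\{0,\ldots,J\}$. We write $|\cdot|$ for the $\ell_1$-norm on $\R^{J+1}$. Define
$$\omega(i,j):=\frac{e^{\eta j}}{e^{\eta i}+e^{\eta j}},\qquad\varphi_i^\pi(c):=\sum_j\pi_c(j)\,\omega(i,j),\qquad W^\pi_{bc}:=\sum_i\pi_b(i)\,\varphi_i^\pi(c).$$
Then $W^\pi$ is a split. With $r_b(i):=(A\varphi_i^\pi)(b)\in[-1,1]$, we have $\reg_b(A,W^\pi)=\sum_i\pi_b(i)r_b(i)$. The expression $e^{\eta i}\omega(i,j)$ is symmetric in $i$ and $j$, and $\mu_bA_{bc}$ is antisymmetric. Therefore
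\begin{equation}\label{cancel}
\sum_b\mu_b\sum_i\pi_b(i)\,e^{\eta i}\,r_b(i)=0.
\end{equation}

Let $\psi_-(r)$ and $\psi_+(r)$ be $4-r/\eta$ and $r/\eta-1$, respectively, clipped to $[0,1]$. At the vertex $b$, give level $0$ the score $\psi_-(r_b(0))$ and level $J$ the score $\psi_+(r_b(J))$. Every other level $i$ gets the score $\min\{\psi_-(r_b(i)),\psi_+(r_b(i))\}$. Some score equals $1$. Indeed, if $r_b(0)>3\eta$ and $r_b(J)<2\eta$, then some $r_b(i)$ lies in $[2\eta,3\eta]$, because $|r_b(i+1)-r_b(i)|\le\eta/4$.

Let $\Phi_A(\pi)_b$ be the vector of scores divided by its sum. Since this sum is at least $1$,
\begin{equation}\label{lip}
|\Phi_A(\pi)_b-\Phi_{A'}(\pi')_b|\le G\max_i\bigl|(A\varphi_i^\pi-A'\varphi_i^{\pi'})(b)\bigr|.
\end{equation}
For $\pi=\pi'$, the right-hand side is at most $G\|A-A'\|$.

By Brouwer's theorem, $\Phi_A$ has a fixed point $\pi$. For this fixed point, $\pi_b(i)>0$ with $i\ge1$ implies $r_b(i)>\eta$. So \eqref{cancel} gives $\eta\,\mu_b\,\pi_b(J)\,e^{\eta J}\le1$ for every $b$. Hence $\pi$ belongs to the compact set
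$$\Sigma:=\{\pi:\ \pi_b(J)\le\eta\text{ for all }b\}.$$
Call a profile \emph{almost fixed} for $A$ if $\max_b|\pi_b-\Phi_A(\pi)_b|\le\zeta$. Levels $i<J$ with $r_b(i)>4\eta$ have score zero. Thus every almost fixed $\pi\in\Sigma$ satisfies
\begin{equation}\label{good}
\reg_b(A,W^\pi)\le4\eta+\pi_b(J)+\zeta\le6\eta .
\end{equation}

\emph{Step 2: closeness on average implies closeness everywhere.} Let $\pi,\pi'$ be almost fixed for $A$, and put $\delta(b):=|\pi_b-\pi'_b|$. Since $|\varphi_i^\pi-\varphi_i^{\pi'}|\le\delta$, inequality \eqref{lip} gives $\delta\le2\zeta+GK\delta$ pointwise. Iterating $t$ times and using $2G^tD\le M$, we get
\begin{equation}\label{rigid2}
\|\delta\|_\infty\le2G^t\zeta+G^tD\|\delta\|_2\le\frac M2\bigl(\zeta+\|\delta\|_2\bigr).
\end{equation}
From $\|\delta\|_2^2\le\|\delta\|_\infty\|\delta\|_1$ we have $M\|\delta\|_2\le\|\delta\|_\infty+M^2\|\delta\|_1$. Hence also
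\begin{equation}\label{rigid1}
\|\delta\|_\infty\le M^2\bigl(\zeta+\|\delta\|_1\bigr).
\end{equation}

\emph{Step 3: there are few almost fixed profiles.} The operator $A$ is a skew-adjoint contraction on $L^2(\mu)$. So the singular values of $A^t$ are the $t$-th powers of those of $A$. The squared Hilbert--Schmidt norm of $A^t$ is at most
$$\sum_b\mu_b\sum_c\frac{(K^t)_{bc}^2}{\mu_c}\le D^2,$$
by Lemma~\ref{decomp}. Therefore at most $D^2\gamma^{-2t}=M^2$ singular values of $A$ exceed $\gamma$. It follows that there is an orthogonal projection $\Pi$ of rank at most $M^2$ with $\|Af\|_2\le\|\Pi f\|_2+\gamma\|f\|_2$ for all $f$.

Bounding the maximum in \eqref{lip} by a sum, we find for $\pi,\pi'$ as in Step 2 that
$$\|\delta\|_2\le2\zeta+\frac1{2\gamma}\max_i\|\Pi(\varphi_i^\pi-\varphi_i^{\pi'})\|_2+\frac12\|\delta\|_2 .$$
Cover the unit ball of the range of $\Pi$ by at most $(3/(\gamma\zeta))^{M^2}$ balls of radius $\gamma\zeta$. Classify the almost fixed profiles by recording, for each $i$, the first ball that contains $\Pi\varphi_i^\pi$. There are at most
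$$I:=\bigl(3/(\gamma\zeta)\bigr)^{(J+1)M^2}$$
classes. Within a class, $\|\delta\|_2\le6\zeta$, and so $\|\delta\|_\infty\le4M\zeta$ by \eqref{rigid2}.

\emph{Step 4: a few vertices determine the profile.} Let $n:=\lceil\zeta^{-1}\log(I^2/\eta)\rceil$. Draw $v_1,\ldots,v_n$ independently from $\mu$. The law of this sample does not depend on $A$. We claim that, for each $A\in\mathcal A$, with probability at least $1-\eta$ all pairs of almost fixed profiles satisfy
\begin{equation}\label{determ}
\max_l\delta(v_l)\le2\zeta\quad\Longrightarrow\quad\|\delta\|_\infty\le\eta .
\end{equation}
Choose one representative per class. Suppose that two representatives have a distance function $\bar\delta$ with $\|\bar\delta\|_\infty\ge\eta/2$. Then \eqref{rigid1} gives $\|\bar\delta\|_1\ge49M\zeta$. As $\bar\delta\le2$, the set $\{\bar\delta>10M\zeta\}$ has measure at least $\zeta$. The sample meets all these sets with probability at least $1-I^2e^{-n\zeta}\ge1-\eta$.

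On this event, consider a pair with $\|\delta\|_\infty>\eta$. Its representatives satisfy $|\delta-\bar\delta|\le8M\zeta\le\eta/2$. So $\bar\delta(v_l)>10M\zeta$ for some $l$, and then $\delta(v_l)>2\zeta$. This proves the claim.

\emph{Step 5: a stable choice.} Let $Z$ be a $(\zeta/4)$-net, in the $\ell_1$-norm, of the distributions on $\{0,\ldots,J\}$, with $\#Z\le(12/\zeta)^{J+1}$. Given the sample, define for $z\in Z^n$
$$F_A(z):=\min_{\pi\in\Sigma}\ \max\Bigl\{\max_b|\pi_b-\Phi_A(\pi)_b|,\ \max_l|\pi_{v_l}-z_l|\Bigr\},$$
and fix a minimizer $\pi(A,z)$. Step 1 gives $\min_zF_A(z)\le\zeta/4$ and $|F_A-F_{A'}|\le G\|A-A'\|$. Draw $z$ with probability proportional to $\exp(-\Lambda F_A(z))$, where
$$\Lambda:=\frac4\zeta\log\frac{(12/\zeta)^{(J+1)n}}\eta .$$
Then $F_A(z)>\zeta/2$ has probability at most $(\#Z)^ne^{-\Lambda\zeta/4}\le\eta$. Let $W(A)$ be the expectation of $W^{\pi(A,z)}$ over the sample and $z$. By \eqref{good}, $\reg_b(A,W(A))\le7\eta$.

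Now let $\|A-A'\|\le\varepsilon_0:=\eta/(2G\Lambda)$. Note that $G\varepsilon_0\le\zeta/4$. For a given sample, the probabilities of each $z$ under $A$ and $A'$ differ by a factor of at most $e^\eta$. So the two draws can be coupled to agree with probability at least $1-\eta$. With probability at least $1-3\eta$, they agree, $F_A(z)\le\zeta/2$, and \eqref{determ} holds for $A$.

On this event $F_{A'}(z)\le3\zeta/4$. Hence $\pi=\pi(A,z)$ and $\pi'=\pi(A',z)$ are both almost fixed \emph{for $A$}, and both are within $\zeta$ of $z$ on the sample. By \eqref{determ}, $|W^\pi_{bc}-W^{\pi'}_{bc}|\le\delta(b)+\delta(c)\le2\eta$. Taking expectations gives the bound $5\eta$.

Finally, $1/\eta$, $J+1$, $G$ and $1/\gamma$ are at most $M$, so $1/\varepsilon_0\le M^C$. Moreover,
$$\log M=\frac{\log(2N)}s+t\log\frac{C_0}\gamma\le C\Bigl(\frac{\log B}s+s\log s\cdot\log\frac{\log B}\eta\Bigr).$$
This completes the proof.
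\end{proof}

\begin{proof}[Proof of Proposition~\ref{matrix}]
Let $A$ be admissible. We first define a split $W^0(A)$. If $b$ cedes the edge to $c$, put $W^0_{bc}:=1$ and $W^0_{cb}:=0$. On non-edges put $W^0_{bc}:=1/2$. On a piece, apply Lemma~\ref{piece} to the matrix $A^U\in\mathcal A$ whose entries are $p_bA_{bc}/\deg_U(b)$ on the edges of the piece and zero elsewhere. The pieces have disjoint edge sets, so
$$\reg_b(A,W^0(A))\le\eta+7\eta\sum_{\text{pieces }U\ni b}\frac{\deg_U(b)}{p_b}\le8\eta .$$
Also $\|A^U-(A')^U\|\le\|A-A'\|/\rho_0$. With $\Gamma_0:=1/(\rho_0\varepsilon_0)$, the entries of $W^0$ thus differ by at most $5\eta$ between admissible matrices at distance at most $1/\Gamma_0$.

For an arbitrary matrix $A$ and $b<c$, define
$$W_{bc}(A):=\min\Bigl\{1,\ \inf_{A'\text{ admissible}}\bigl(W^0_{bc}(A')+\Gamma_0\|A-A'\|\bigr)\Bigr\},$$
and put $W_{cb}:=1-W_{bc}$, $W_{bb}:=1/2$. Then (b) holds. For admissible $A$ and $b<c$, we have $W^0_{bc}(A)-5\eta\le W_{bc}(A)\le W^0_{bc}(A)$. Since $\|A\|\le1$, this gives (a).
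\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Apply Proposition~\ref{matrix} with
$$\eta:=\frac{\alpha\lambda}{13},\qquad s:=2+\Bigl\lfloor\sqrt{\frac{\log B}{\ell\log\log B}}\Bigr\rfloor .$$
Then $\log s\le C\log\log B$, so $5\Gamma_0/\lambda\le\Gamma$ for a suitable absolute constant in $\Gamma$. For $P\in\M$ define
$$A^P_{bc}:=\lambda\int_{(\X_b\cap\X_c)\times\Y}\bigl(L(y,f_{c,P}(x))-L(y,f_{b,P}(x))\bigr)\,dP_b(x,y).$$
On $\X_b\cap\X_c$ with $b\ne c$, give $f_{c,P}$ the weight $W_{bc}(A^P)$ and $f_{b,P}$ the weight $W_{cb}(A^P)$. On points that lie only in $\X_b$, give $f_{b,P}$ the weight $1$. As the overlap is two, this defines a composed predictor $T$.

By Proposition~\ref{basic}, the integrand including the factor $\lambda$ is bounded by $1$. It changes by at most $2d(P,Q)$ when $P$ is replaced by $Q$. Hence $|A^P_{bc}|\le P_b^X(\X_c)$ and $\|A^P-A^Q\|\le4d(P,Q)$. Changing first the local SVMs and then the weights, we get
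$$\|T(P)-T(Q)\|_\infty\le\frac{d(P,Q)}\lambda+\frac{4\Gamma_0\,d(P,Q)}\lambda\le\Gamma\,d(P,Q).$$

By convexity of $L$, we have $\dis(T,P)\le\lambda^{-1}\max_b\reg_b(A^P,W(A^P))$. Put
$$A'_{bc}:=\frac{A^P_{bc}}{P_b^X(\X_c)}\cdot\frac{p_{bc}}{p_b},$$
with $0/0:=0$. The first factor is a conditional mean given $\X_b\cap\X_c$. It is antisymmetric in $b,c$ and bounded by $1$. So $A'$ is admissible, and $\|A^P-A'\|\le\kappa(P,\nu)$. Therefore $\reg_b(A^P,W(A^P))\le13\eta+(1+\Gamma_0)\kappa(P,\nu)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{price}]
For $\lambda=\alpha$ in the stated range, $\ell\le3\log(1/\alpha)\le\log B$. So the upper bound follows from Theorem~\ref{upper}.

For the lower bound, let
$$q:=\lfloor(3\alpha)^{-1/2}\rfloor,\qquad x:=\sqrt{\frac{\log B}{9\log q}},\qquad h:=\lfloor x\rfloor .$$
The assumptions imply $q\ge12$, $\log q\ge\frac14\log(1/\alpha)$ and $h\ge3$. Also $q^{9h^2}\le B$. Further, $400h^2\le50\log B\le(3\alpha)^{-1/2}$, so that $3\alpha\le1/(400qh^2)$. Take the regions of Theorem~\ref{lower}, uniform $\nu$, and the kernels of Remark~\ref{remlower}(a). A method with $\dis(T,P)\le\alpha$ whenever $P^X=\nu$ then meets the assumption of that theorem. Hence $\sens(T)\ge q^{h-1}\ge q^{x/2}$, and
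$$\log\sens(T)\ge\tfrac16\sqrt{\log B\,\log q}\ge\tfrac1{12}\sqrt{\log B\,\log(1/\alpha)},$$
as claimed.
\end{proof}

\subsection{The upper bound for arbitrary overlap}

\begin{proof}[Proof of Theorem~\ref{general}]
For an ordering $o$ of the regions, let $f_{o,P}(x):=f_{b,P}(x)$, where $\X_b$ is the first region that contains $x$. Put
$$a_b^P(o):=\lambda\bigl(\Risk_{P_b}(f_{o,P})-\Risk_{P_b}(f_{b,P})\bigr).$$
As in the proof of Theorem~\ref{upper}, $|a_b^P|\le1$ and $|a_b^P-a_b^Q|\le4d(P,Q)$.

Let $\xi$ be a probability vector with positive entries, and put $\theta_b:=\xi_b/P^X(\X_b)$. Order the regions by independent exponential variables with rates $\theta_b$. Among the regions containing $x$, region $c$ comes first with probability proportional to $\theta_c$. So $\sum_{b:\,x\in\X_b}\theta_b\,\E\bigl[L(y,f_{o,P}(x))-L(y,f_{b,P}(x))\bigr]=0$ for all $(x,y)$. Integration with respect to $P$ gives $\sum_b\xi_b\,\E\,a_b^P(o)=0$. By continuity in $\xi$ and the minimax theorem, there is a random ordering with $\E\,a_b^P(o)\le0$ for all $b$ simultaneously.

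Let $\eta:=\alpha\lambda/2$ and $n:=\lceil2\eta^{-2}\log(2B)\rceil$. For a tuple $z=(o_1,\ldots,o_n)$ of orderings, put $F_P(z):=\max_bn^{-1}\sum_la_b^P(o_l)$. Hoeffding's inequality and a union bound over $b$ give $\min_zF_P(z)\le\eta$. Draw $z$ with probability proportional to $\exp(-\Lambda F_P(z))$, where $\Lambda:=\eta^{-1}n\log(B!)$. The entropy of $z$ is at most $n\log(B!)$, so $\E\,F_P(z)\le\min F_P+n\log(B!)/\Lambda\le2\eta$.

Define $T(P):=\E\,n^{-1}\sum_lf_{o_l,P}$. This is a composed predictor, and convexity gives $\dis(T,P)\le2\eta/\lambda=\alpha$. The probabilities of each $z$ under $P$ and $Q$ differ by a factor of at most $\exp(8\Lambda d(P,Q))$. Their total variation distance is thus at most $8\Lambda d(P,Q)$. By Proposition~\ref{basic},
$$\|T(P)-T(Q)\|_\infty\le\frac{1+8\Lambda}\lambda\,d(P,Q)\le\frac{C\,B\log^2B}{\alpha^3\lambda^4}\,d(P,Q),$$
which bounds the sensitivity.
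\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Arora, S., Barak, B., \& Steurer, D. (2015). Subexponential algorithms for unique games and related problems. \emph{Journal of the ACM, 62}(5).
\item Blum, A., \& Lykouris, T. (2020). Advancing subgroup fairness via sleeping experts. In \emph{Innovations in Theoretical Computer Science}.
\item Bousquet, O., \& Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research, 2}, 499--526.
\item Christmann, A., Van Messem, A., \& Steinwart, I. (2009). On consistency and robustness properties of support vector machines for heavy-tailed distributions. \emph{Statistics and Its Interface, 2}, 311--327.
\item Dagan, Y., \& Feldman, V. (2020). PAC learning with stable and private predictions. In \emph{Conference on Learning Theory}. arXiv:1911.10541.
\item Dumpert, F. (2017). Universal consistency and robustness of localized support vector machines. arXiv:1703.06528.
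\item Dumpert, F. (2019). Quantitative robustness of localized support vector machines. arXiv:1903.01334.
\item Erd\H os, P., \& Sachs, H. (1963). Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe, 12}, 251--257.
\item Erd\H os, P., \& Simonovits, M. (1970). Some extremal problems in graph theory. In \emph{Combinatorial Theory and its Applications I} (pp.~377--390). North-Holland.
\item Foias, C., \& Prodi, G. (1967). Sur le comportement global des solutions non-stationnaires des \'equations de Navier--Stokes en dimension 2. \emph{Rend. Sem. Mat. Univ. Padova, 39}, 1--34.
\item Freund, Y., Schapire, R. E., Singer, Y., \& Warmuth, M. K. (1997). Using and combining predictors that specialize. In \emph{Symposium on Theory of Computing}.
\item Hable, R. (2013). Universal consistency of localized versions of regularized kernel methods. \emph{Journal of Machine Learning Research, 14}.
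\item H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O., \& Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{International Conference on Machine Learning}.
\item Hopkins, S. B., \& Li, A. (2024). Adversarially-robust inference on trees via belief propagation. In \emph{Conference on Learning Theory}.
\item Hu, L., Peale, C., \& Shen, J. H. (2024). Multigroup robustness. arXiv:2405.00614.
\item K\"ohler, H. (2023). Lp- and risk consistency of localized SVMs. arXiv:2305.09385.
\item K\"ohler, H., \& Christmann, A. (2022). Total stability of SVMs and localized SVMs. \emph{Journal of Machine Learning Research, 23}. arXiv:2101.12678.
\item Kuhn, F., Moscibroda, T., \& Wattenhofer, R. (2016). Local computation: Lower and upper bounds. \emph{Journal of the ACM, 63}(2).
\item Mansour, Y., Mohri, M., \& Rostamizadeh, A. (2008). Domain adaptation with multiple sources. In \emph{Advances in Neural Information Processing Systems 21}.
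\item McSherry, F., \& Talwar, K. (2007). Mechanism design via differential privacy. In \emph{Symposium on Foundations of Computer Science}.
\item Meister, M., \& Steinwart, I. (2016). Optimal learning rates for localized SVMs. \emph{Journal of Machine Learning Research, 17}. arXiv:1507.06615.
\item Rothblum, G. N., \& Yona, G. (2021). Multi-group agnostic PAC learnability. In \emph{International Conference on Machine Learning}.
\item Steinwart, I., \& Christmann, A. (2008). \emph{Support Vector Machines}. Springer.
\item Tosh, C., \& Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. In \emph{International Conference on Machine Learning}. arXiv:2112.12181.
\item Zhang, L., Hsu, D., \& Balakrishnan, S. (2026). ShakyPrepend: A multi-group learner with improved sample complexity. arXiv:2603.07319.
\end{list}

\end{document}
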